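\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The Communication Cost of Target Localization in Widely Separated MIMO Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many bits the receivers of a widely separated MIMO radar must send to a fusion center to localize targets that are too weak for any one link. The results are asymptotic in the number $n$ of resolution cells per link. They assume orthogonal cells, Swerling I echoes with a fixed signal-to-noise ratio $\rho$, a fixed number of transmitters, $L=n^{o(1)}$ links in general position, and $n^{\kappa+o(1)}$ random targets in $d\in\{2,3\}$ dimensions, with $\kappa<1$. A single-letter function converts the rate spent on a cell into evidence. For almost every target position, the required evidence is $(d-\kappa)\ln n$ nats without feedback and $(d-1)\ln n$ nats with feedback. Both constants are sharp. One feedback round attains the second, and unlimited interaction cannot improve it. If also $L\gg\ln n$ and each cell has probability $O(1/n)$, the least load is of order $n(\ln n)^{1+\rho}/(L\ln(L/\ln n))^{\rho}$. We identify its leading constant and attain it by local thresholding. In the same regime, random subsampling followed by matrix completion needs $\Omega(n\sqrt{L\ln n})$ samples for one target.
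\end{abstract}

\section{Introduction}

A widely separated multiple-input-multiple-output (WS-MIMO) radar observes each target along many transmit-receive links, whose echoes fluctuate independently \cite{hbc}. Joint processing can therefore find targets that every individual link would miss. Its price is the traffic between the receivers and the fusion center.

Sun, Hu, Mishra and Petropulu \cite{sun} reduce this traffic by forwarding a random subset of each link's samples and completing the resulting low-rank matrices. They also observe that performance depends on the antenna geometry, through the delay spread of each link. Their work leads to a basic question. Over all possible ways of processing and exchanging the data, what is the least traffic that preserves the benefit of joint processing?

The radar literature has mostly optimized particular architectures, such as censoring \cite{rago,lai} and backhaul quantization \cite{khalili,wang}. Error exponents for testing two hypotheses have been studied under rate constraints \cite{ac} and with feedback \cite{tay}. The closest results on searching for an unknown location concern sensors that all see the signal in the \emph{same} one of $n$ coordinates. Shamir \cite{shamir} and Braverman \emph{et al.} \cite{bgmnw} proved that the communication must then grow linearly in $n$. The second bound allows arbitrary interaction and has an unspecified constant. Acharya \emph{et al.} \cite{acst} showed that noninteractive sparse estimation costs a further logarithmic factor, which interaction removes.

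Widely separated links do not share coordinates. Each one sees the scene through its own family of ellipses or ellipsoids. In this paper, we show that this geometry prevents interaction from removing the logarithm, and we find its exact coefficient. In the orthogonal-cell Swerling I model of Section II, with a fixed number of transmitters, Theorems~\ref{th:ach} and~\ref{th:conv} reduce the best possible protocol to an allocation of rates to cells. The converse permits any number of rounds and joint processing of all the links at a receiver. For $L\gg\ln n$ links and cells of probability $O(1/n)$, Theorem~\ref{th:law} evaluates the least load. For one target in the plane, feedback then saves exactly the factor $2^{1+\rho}$.

The main work is the converse. As long as many more than $n$ candidate positions survive, they should cover the cells of each link evenly, so that feedback cannot tell a receiver which cells matter. We prove that no protocol can defeat this effect. The proof adds a few bits that weaken conditional correlations, as in pinning arguments \cite{montanari}. We count those bits by adapting the median mechanism of Roth and Roughgarden \cite{rr} and the sampling argument of Katz and Trevisan \cite{kt}. A second-moment bound for stopped likelihood ratios then gives the even coverage.

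Section II sets up the model. Section III gives the localization scheme, and Section IV proves its optimality and evaluates its load. Section V treats antenna geometry and matrix completion. Section VI concludes.

Information is measured in nats, and $\KL$ is the Kullback--Leibler divergence. We write $\psi(x)=x\ln x$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Limits are taken as $n\to\infty$, with $d,\rho,\kappa,M_t$ and the slack $\delta$ fixed.

\section{System Model}

\subsection{WS-MIMO Radar}

There are $M_t$ transmitters, $M_r$ receivers and $L=M_tM_r$ links. Receiver $i$ observes the set $\J_i$ of its $M_t$ links. The parameters $\theta_1,\dots,\theta_K$ of the targets are drawn independently from a prior $\pi$ on a set $\Theta$. On link $l$, a target $\theta$ falls in the resolution cell $f_l(\theta)$. We call $(f_l(\theta))_{l\le L}$ its \emph{signature}.

In the standard example, $\theta=(\mathbf p,\mathbf v)$ consists of a position and a velocity in $\mathbb R^d$, and
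\begin{equation}\label{eq:cells}
f_l(\theta)=\big(\lfloor n_\tau\tau_l(\mathbf p)\rfloor,\ \lfloor n_\nu\langle\nabla\tau_l(\mathbf p),\mathbf v\rangle\rfloor\big).
\end{equation}
Here $\tau_l$ is the sum of the distances to the two antennas of the link, and $n=n_\tau n_\nu$ with $1\le n_\nu\le n_\tau$. For stationary targets, we omit $\mathbf v$ and put $n_\nu=1$.

A \emph{$k$-slice} is a subset of $\Theta$ obtained by prescribing the cells of $k$ distinct links.

\subsection{Operating Conditions}

We work under the following conditions, with $d\in\{2,3\}$.
\begin{description}
\item[\textbf{C1}] ``Orthogonal cells'': Given the targets, the matched-filter powers $X_{lj}$ in the cells $j$ of the links $l$ are independent. A cell containing $k$ targets has exponential power with mean $1+k\rho$.
\item[\textbf{C2}] ``Sizes'': Each link has $O(n)$ cells, $M_t$ is fixed, $L\to\infty$, $L=n^{o(1)}$, and $K=n^{\kappa+o(1)}$ with $0\le\kappa<1$.
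\item[\textbf{C3}] ``General position'': Every $d$-slice has prior probability at most $n^{-d+o(1)}$.
\item[\textbf{C4}] ``Finite resolution'': There are at most $n^{d+o(1)}$ signatures.
\end{description}
Condition \textbf{C1} is the Swerling I model with ideal waveforms. Delays are rounded to the sampling grid, as in \cite{sun}, and we round Doppler shifts as well. The phases of the filter outputs are independent of the powers and the targets, so they amount to private randomness. By \textbf{C2} and \textbf{C3}, each $k$-slice with $k\le d$ has probability at most $n^{-k+o(1)}$.

\begin{proposition}
Consider \eqref{eq:cells} on fixed bounded position and velocity regions of positive volume, with $L\to\infty$ and $L=n^{o(1)}$. Place the antennas independently, at distances from the position region that are bounded below. Suppose that the direction of each antenna, seen from any point of that region, has a uniformly bounded density. Then, with probability tending to one, \textbf{C3} and \textbf{C4} hold for the uniform prior on a subset of relative volume $1-o(1)$.
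\end{proposition}
\begin{IEEEproof}
Each $\nabla\tau_l$ is a sum of two unit direction vectors. Any $d\le3$ links can be ordered so that each uses a new antenna. The determinant of their gradients is therefore a nonzero analytic function of the directions. Its modulus is below $\epsilon$ with probability $O(\epsilon^{c_0})$, for some $c_0>0$. Take $\epsilon=L^{-(d+1)/c_0}$ and discard the positions at which this happens for some $d$ links. The expected discarded volume is $O(1/L)$.

Level sets of $\tau_l$ are quadrics, and $d$ quadrics have at most $2^d$ transversal intersection points. By the area formula, the remaining positions in a $d$-slice have volume at most $2^d/(\epsilon n_\tau^d)$. For each of them, the velocities have volume at most $1/(\epsilon n_\nu^d)$. This gives \textbf{C3}.

Cover $\Theta$ by $O(n^d)$ boxes with position sides $1/n_\tau$ and velocity sides $1/n_\nu$. In each box, the signature is decided by $O(L)$ semialgebraic conditions of bounded complexity. It thus takes $L^{O(1)}$ values \cite{warren}, which gives \textbf{C4}.
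\end{IEEEproof}

\subsection{Communication with the Fusion Center}

Public and private randomness are allowed. In a \emph{one-way} protocol, each receiver sends a prefix-free message computed from its own data. In a \emph{feedback} protocol, the fusion center relays every bit to all receivers at no cost. The past bits and the public randomness determine who speaks next and when the exchange ends.

The \emph{load} $B$ is $\ln2$ times the expected number of bits sent by the receivers, maximized over the number $0,\dots,K$ of random targets present. The fusion center outputs a region $\widehat\Theta$ that always satisfies
\begin{equation}\label{eq:region}
\pi(\widehat\Theta)\le Kn^{-d+o(1)}.
\end{equation}
This allows $n^{o(1)}$ joint resolution cells per target. A sequence of protocols is \emph{reliable} if $\Pr(\theta_1\in\widehat\Theta)\to1$, that is, if it finds all but a vanishing fraction of the targets.

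Let $P_0$ and $P_1$ be the laws of the power $X$ in a cell with no target and with one target. Their likelihood ratio is
\[
\Lambda(x)=(1-a)e^{ax},\qquad a=\frac{\rho}{1+\rho}.
\]
Define the evidence available at rate $r$ by
\begin{equation}\label{eq:D}
D(r)=\sup\big\{\KL(P_1^U\|P_0^U):\ I_{P_0}(X;U)\le r\big\},
\end{equation}
where the supremum is over channels from $X$ to $U$. The divergence equals $\E_0\psi(\lambda)$, where $\lambda=\E_0[\Lambda\mid U]$. The function $D$ is nondecreasing, it is concave by time sharing, and $D(\infty)=\rho-\ln(1+\rho)$.

An \emph{allocation} $\mathbf r=(r_{lj})$ assigns a nonnegative rate to each cell. Its cost and its score at $\theta$ are
\[
|\mathbf r|=\sum_{l,j}r_{lj},\qquad S_{\mathbf r}(\theta)=\sum_lD(r_{l,f_l(\theta)}).
\]
The score that turns out to be needed is $c\ln n$, where
\begin{equation}\label{eq:c}
c=\begin{cases}d-\kappa&\text{for one-way protocols},\\ d-1&\text{for feedback protocols}.\end{cases}
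\end{equation}

\section{Target Localization}

We use the following channel simulation result.

\begin{theorem}[\cite{hjmr}]\label{th:sim}
Let $P,Q$ be distributions on a finite set, with $\Delta=\KL(P\|Q)<\infty$. Suppose an encoder knows $P$ and shares $Q$ and public randomness with a decoder. It can make the decoder output a sample of $P$ using a prefix-free message of expected length at most $\Delta+2\ln(1+\Delta)+O(1)$ nats.
\end{theorem}

\begin{theorem}[Achievability]\label{th:ach}
Assume \textbf{C1}--\textbf{C4} and fix $\delta>0$. Suppose that
\[
\pi\{S_{\mathbf r}\ge(c+\delta)\ln n\}\to1.
\]
In the feedback case, suppose also that $LD(\infty)\ge(d-\kappa+\delta)\ln n$. Then there are reliable protocols with $B\le|\mathbf r|+n^{1-\Omega(1)}$. The feedback protocol uses one feedback round.
\end{theorem}

The extra hypothesis is just the one-way condition for unlimited rates.

\begin{IEEEproof}
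\textit{1) Local symbols}: Put $C=3(1+\rho)$. Let $[x]$ denote $x\wedge L^C$, rounded down to a multiple of $L^{-3}$. For each cell, choose a channel within $1/L$ of the supremum defining $D(r_{lj})$, and set $u=[\lambda]$. With probability $L^{-C-3}$, replace $u$ by a uniformly random multiple of $L^{-3}$ between $(1-a)/2$ and $L^C$.

These operations do not increase mutual information. By Jensen's inequality, the cap costs at most $\E_0[\Lambda(\ln\Lambda-C\ln L)_+]=O(L^{-3})$ in divergence. Hence
\begin{gather*}
\E_0u\le1+L^{-3},\qquad \E_1u^{-1}\le1+O(L^{-3}),\\
\E_1\ln u\ge D(r_{lj})-2/L.
\end{gather*}
For $y\le C\ln L$ we have $y^2\le O(\ln L)(e^{-y}-1+y)$. Therefore
\begin{equation}\label{eq:varu}
\E_1(\ln u)^2\le O(\ln L)\big(\E_1\ln u+O(L^{-3})\big).
\end{equation}

Convey all symbols of a link by Theorem~\ref{th:sim}, with $Q$ their product law under noise alone. An empty cell contributes at most $r_{lj}$ to the expected value of $\Delta$. Any cell contributes $O(\ln L)$, since every symbol has probability at least $L^{-O(1)}$. The load is thus at most $|\mathbf r|+O(KL\ln n)$.

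\textit{2) Fusion}: Form
\[
G_\theta=\prod_lu_{l,f_l(\theta)},\qquad
\mathcal C=\{\theta:G_\theta\ge n^{c+\delta/2}\}.
\]
Target 1 shares a cell with another target with probability at most $Kn^{-1+o(1)}=o(1)$. Chebyshev's inequality, \eqref{eq:varu} and $\ln L=o(\ln n)$ then give $\Pr(\theta_1\in\mathcal C)\to1$.

The parameters that share $d$ cells with some one target have prior probability at most $Kn^{-d+o(1)}$. For fixed $\theta$, the probability that $b$ different targets each share a cell with it is at most $(Kn^{-1+o(1)})^b$. This is below $n^{-d}$ for a large constant $b$. Outside these two cases, at most $bd$ cells of $\theta$ are occupied, so the conditional mean of $G_\theta$ is $L^{O(1)}$. Markov's inequality yields
\begin{equation}\label{eq:list}
\E\,\pi(\mathcal C)\le\big(Kn^{-d}+n^{-c-\delta/2}\big)n^{o(1)}.
\end{equation}
For $c=d-\kappa$, output $\mathcal C$ unless its probability exceeds $\ln n$ times this bound, in which case output the empty set. This proves the one-way claim.

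\textit{3) Feedback}: Let $c=d-1$ and $2\zeta=\min(\delta/2,1-\kappa)$. Retain the signatures in $\mathcal C$ whose prior probability is at least $n^{-d-\zeta}$. By \textbf{C4}, the signature of $\theta_1$ is retained with probability $1-o(1)$. By \eqref{eq:list}, the expected number retained is at most $n^{1-\zeta+o(1)}$.

For the cells of these signatures, request the symbols of Step 1 for the channel $U=X$. This costs $n^{1-\zeta+o(1)}$ nats. Apply the one-way test to the retained signatures, using only the new symbols. The surviving set lies inside the set $\mathcal C$ of the one-way scheme with unlimited rates, and it contains $\theta_1$ with probability $1-o(1)$. Step 2 bounds its size.
\end{IEEEproof}

\section{Performance Analyses}

\subsection{Lower Bound for All Protocols}

Our main result shows that the preceding scheme cannot be improved.

\begin{theorem}[Converse]\label{th:conv}
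Assume \textbf{C1}--\textbf{C4} and fix $0<\delta<1$. For every sequence of protocols of load $B$, there are allocations with $|\mathbf r|\le B+n^{1-\Omega(1)}$ such that
\begin{equation}\label{eq:conv}
\Pr(\theta_1\in\widehat\Theta)\le\int\Big(1\wedge\frac{S_{\mathbf r}}{(c-\delta)\ln n}\Big)d\pi+o(1).
\end{equation}
In particular, reliability forces $\pi\{S_{\mathbf r}\ge(c-2\delta)\ln n\}\to1$. For $K=1$, the right side also bounds the detection probability minus the false-alarm probability of any test for the presence of the target.
\end{theorem}

We first make two reductions and prove two lemmas.

Condition on $\theta_2,\dots,\theta_K$ and reveal them to everyone. Discard the values of $\theta$ that share a cell with one of them. These have prior probability at most $Kn^{-1+o(1)}=o(1)$, and all integrals below exclude them. Occupied cells now serve only as private randomness. In this subsection, $\E$ refers to the absence of target 1, and $\Pr_\theta$ and $\E_\theta$ refer to $\theta_1=\theta$.

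Next, let $\widetilde\Lambda$ be $[\Lambda]$ plus the constant that makes its $P_0$-mean one. Then $\E|\Lambda-\widetilde\Lambda|=O(L^{-3})$. For some $M=L^{O(1)}$, the function $\widetilde\Lambda$ takes at most $M$ values, all in $[1/M,M]$. Replace $P_1$ by $\widetilde\Lambda P_0$ in the $L$ cells of target 1. This changes every probability by $o(1)$.

Write $\Lambda_{lj}=\widetilde\Lambda(X_{lj})$. Convexity gives $\psi(y)\le\psi(x)+\psi'(y)(y-x)$. Hence any observation $\mathcal G$ satisfies
\begin{equation}\label{eq:single}
\E\,\psi(\E[\Lambda_{lj}\mid\mathcal G])\le D(I(X_{lj};\mathcal G))+O(L^{-2}).
\end{equation}
We fix the parameters
\[
H=M^{M_t},\quad \eta=(LH)^{-10},\quad \gamma=\delta/10,\quad s=\lceil n^\gamma\rceil.
\]
Both $H$ and $1/\eta$ are $n^{o(1)}$.

Given the public randomness, the probability of a transcript factors over the receivers \cite{bjks}. Their data therefore stay independent conditionally on the history, and a bit changes only the conditional law of its sender's data. We repeatedly use the following consequence of the speaker being known in advance.
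\begin{quote}
(P) A product of bounded martingales, one for each receiver and each changing only when that receiver speaks, is a martingale.
\end{quote}

\begin{lemma}\label{le:dec}
Each bit of a protocol can be followed by extra bits from the same receiver, of expected total number $n^{1-\Omega(1)}$, so that the following holds. Let $\F_t$ be generated by the public randomness and the first $t$ bits with their extra bits. Let $g$ and $(g_\alpha)$ be $[0,H]$-valued functions of one receiver's variables $\Lambda_{lj}$, with each $g_\alpha$ depending on at most $M_t$ cells. If
\[
|\Cov(g,g_\alpha\mid\F_t)|>\eta H^2\quad\text{for all }\alpha,
\]
then some set of at most $sM_t$ cells contains a cell of every $g_\alpha$. A one-way protocol remains one-way.
\end{lemma}
\begin{IEEEproof}
A \emph{query} is an average $Y=s^{-1}\sum_{\alpha=1}^sh_\alpha$. Here the $h_\alpha$ take values in $[0,1]$ and depend on disjoint sets of at most $M_t$ of the receiver's variables $\Lambda_{lj}$. Initially, every query has variance at most $1/s\le\eta^2$. After each original bit, and for as long as some query has conditional variance above $\eta^2$, select one by a fixed public rule. The speaker then sends a bit that equals 1 with probability $Y$. The original protocol ignores these bits. In a one-way protocol, the rule needs only the speaker's own past bits and the public randomness.

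To count the extra bits, keep each cell independently with probability $p=n^{-\gamma/(2M_t)}$. Let $\Xi$ consist of the kept set and its values $\Lambda_{lj}$. It is used only in the analysis, so the kept set is independent of the data and the transcript. Estimate $Y$ from $\Xi$ by retaining the terms whose cells are all kept, and dividing each by its probability of retention. Given the data and the history $\mathcal G$, this estimate is unbiased and has variance at most $1/(sp^{M_t})\le\eta^2/2$. For a selected query, it follows that
\[
\Var\big(\E[Y\mid\Xi,\mathcal G]\mid\mathcal G\big)\ge\eta^2/2.
\]
By Pinsker's inequality, each extra bit carries at least $\eta^2$ nats about $\Xi$, given its history. The whole transcript carries at most the entropy of the kept values given the kept set, which is $O(pnL\ln M)$. By the chain rule, the expected number of extra bits is $O(pnL\eta^{-2}\ln M)=n^{1-\Omega(1)}$.

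Thus every query has variance at most $\eta^2$ given $\F_t$. Suppose that $s$ of the $g_\alpha$ had disjoint sets of cells. Take $h_\alpha=g_\alpha/H$ or $1-g_\alpha/H$, according to the sign of the covariance. Then $\Cov(g,Y\mid\F_t)>\eta H$, contradicting the Cauchy--Schwarz inequality. The cells of a maximal disjoint subfamily form the required set.
\end{IEEEproof}

From now on we use the extended protocol. It ends almost surely, and $\F_\infty$ denotes its final history. All stopping times below depend on $\theta$ only through its signature.

\begin{lemma}\label{le:var}
Let $F$ be a deterministic subset of a $k$-slice, $0\le k<d$. For each receiver $i$, fix a subset of $\J_i$ avoiding the $k$ defining links, and let $g^i_\theta$ be the product of $\Lambda_{l,f_l(\theta)}$ over that subset. Given stopping times $\sigma^i_\theta$, put
\[
U_\theta=\prod_i\E[g^i_\theta\mid\F_{\sigma^i_\theta}],\qquad Z=\int_FU_\theta\,d\pi.
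\]
Suppose that $\int_{F\cap F'}U_\theta\,d\pi\le m$ almost surely for every $(k+1)$-slice $F'$. Then $\E Z=\pi(F)$ and
\[
\Var Z\le2LH^4\eta\,\pi(F)^2+3Lsm\,\pi(F).
\]
\end{lemma}
\begin{IEEEproof}
The mean follows from (P). Call a pair $\theta,\theta'$ \emph{good} if it shares no cell outside the defining links and, for every $i$,
\[
|\Cov(g^i_\theta,g^i_{\theta'}\mid\F_{\tau_i})|\le\eta H^2,
\qquad\tau_i=\sigma^i_\theta\wedge\sigma^i_{\theta'}.
\]
Consider a pair sharing no such cell. Let $z_i,z_i'$ be the martingales of conditional means of $g^i_\theta,g^i_{\theta'}$, each stopped at its own time. Define
\[
V_i(t)=\E[g^i_\theta g^i_{\theta'}\mid\F_{t\wedge\tau_i}]\,
\frac{z_i(t)z_i'(t)}{z_i(t\wedge\tau_i)z_i'(t\wedge\tau_i)}.
\]
At most one of $z_i,z_i'$ moves after $\tau_i$. So $V_i$ is a martingale that starts at 1 and changes only when $i$ speaks.

Since $g^i_\theta g^i_{\theta'}\ge H^{-2}$, a good pair has $z_i(\infty)z'_i(\infty)\le(1+\eta H^4)V_i(\infty)$. Property (P) gives
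\[
\E[U_\theta U_{\theta'}\mathbf 1_{\rm good}]\le(1+\eta H^4)^L\le1+2LH^4\eta.
\]

Now fix a history and $\theta$. The $\theta'$ sharing a further cell with $\theta$ lie in at most $L$ slices of order $k+1$. By Lemma~\ref{le:dec}, those violating the covariance bound at time $\sigma^i_\theta$, for some $i$, lie in at most $sL$ such slices. Each $\tau_i$ is the stopping time of one member of the pair. By symmetry, pairs that are not good contribute at most $(L+2sL)mZ$ to $Z^2$. Taking expectations finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Set $r_{lj}=I(X_{lj};\F_\infty)$ on unoccupied cells, and $r_{lj}=0$ elsewhere. The cells are independent, so $|\mathbf r|$ is at most the expected length of the extended transcript in nats. Put $T=n^{c-\delta}$ and $\Theta_*=\{S_{\mathbf r}<\ln T\}$. The likelihood ratio of $\theta$ on $\F_t$ is $\prod_i\lambda^i_\theta(t)$, where
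\[
\lambda^i_\theta(t)=\E\Big[\prod_{l\in\J_i}\Lambda_{l,f_l(\theta)}\,\Big|\,\F_t\Big]\in[1/H,H].
\]

\textit{1) Stopping the candidates}: Define
\[
m_k=n^{2\gamma(d-k+1)}\max(n^{-k},Tn^{-d}),\qquad1\le k\le d.
\]
We construct stopping times $\sigma_\theta$ recursively in time. Let $W_\theta(t)$ be the likelihood ratio stopped at $\sigma_\theta$, and call $\int_FW_\theta(t)\,d\pi$ the mass of $F$. Stop $\theta$ as soon as $W_\theta(t)\ge T$. Also stop it as soon as some $k$-slice containing it, with $1\le k<d$, has mass at least $m_k$. We call this second kind of stop \emph{forced}.

A step multiplies $W_\theta$ by at most $H^2$, and a slice that reaches its threshold is frozen entirely. Hence every $k$-slice has mass at most $H^2m_k$ at all times. For $k=d$, this follows from $W_\theta\le H^2T$ and \textbf{C3}. Write $W_\theta=W_\theta(\infty)$.

Let $Z_F$ be the final mass of a $k$-slice $F$, with $1\le k<d$. Deleting from $W_\theta$ the receivers that own the defining links changes it by a factor of at most $H^d$ in either direction. Lemma~\ref{le:var} applies to what remains, so
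\[
\E Z_F^2\le n^{o(1)}\pi(F)(n^{-k}+sm_{k+1})
\le n^{-\gamma+o(1)}\pi(F)m_k.
\]
Changing measure, we obtain
\[
\int_F{\Pr}_\theta(F\text{ forces the stop})\,d\pi
\le\E[Z_F\mathbf 1_{Z_F\ge m_k}]\le\frac{\E Z_F^2}{m_k}.
\]
The prior probabilities of all these slices sum to at most $dL^d$. Therefore
\begin{equation}\label{eq:forced}
\int{\Pr}_\theta(\text{forced stop})\,d\pi=o(1).
\end{equation}

\textit{2) Splitting the divergence among receivers}: In the feedback case, put $w^i_\theta=\prod_{i'\ne i}\lambda^{i'}_\theta(\sigma_\theta)$. This weight is $\F_{\sigma_\theta}$-measurable, so Jensen's inequality gives
\begin{align}
\E_\theta\ln W_\theta&=\sum_i\E\big[w^i_\theta\,\psi(\lambda^i_\theta(\sigma_\theta))\big]\nonumber\\
&\le\sum_i\E\big[w^i_\theta\,\psi(\lambda^i_\theta(\infty))\big].\label{eq:split}
\end{align}
In the one-way case, the divergence of the full transcript is additive over the receivers and bounds the stopped divergence. The final bound in \eqref{eq:split} then holds with $w^i_\theta=1$, which is the weight we use in that case.

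In both cases $\E w^i_\theta=1$, and the integral of $w^i_\theta$ over any 2-slice is at most
\[
\mu=H^3n^{-1-6\gamma}.
\]
With feedback, this follows from $m_2\le n^{-1-6\gamma}$, which is where $c=d-1$ is used. Note that $ns\mu=n^{-\Omega(1)}$.

\textit{3) Splitting a receiver among its links}: Let $\lambda_{lj}=\E[\Lambda_{lj}\mid\F_\infty]$. For $l\in\J_i$, let
\[
v^l_\theta=\E\Big[\prod_{l'\in\J_i\setminus\{l\}}\Lambda_{l',f_{l'}(\theta)}\,\Big|\,\F_\infty\Big].
\]
Call $\theta$ \emph{exceptional} for $i$ if one of its $M_t$ variables at that receiver has conditional covariance above $\eta H^2$, in modulus, with a product of some of the others. Apply Lemma~\ref{le:dec} with $g=\Lambda_{lj}$ for each cell in turn. It shows that the exceptional parameters lie in $O(ns)$ 2-slices. Their total $w^i$-weight is thus $n^{-\Omega(1)}$.

For any other $\theta$, remove the factors one at a time. Both $\lambda^i_\theta(\infty)$ and $v^l_\theta$ are then within $M_t\eta H^3$ of the corresponding products of the $\lambda_{lj}$. Hence
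\[
\psi(\lambda^i_\theta(\infty))=\sum_{l\in\J_i}v^l_\theta\,\psi(\lambda_{l,f_l(\theta)})+O(\eta H^5).
\]
Put $F_{lj}=\Theta_*\cap\{f_l=j\}$ and $Z_{lj}=\int_{F_{lj}}w^i_\theta v^l_\theta\,d\pi$, for $l\in\J_i$. Integrating \eqref{eq:split} yields
\[
\int_{\Theta_*}\E_\theta\ln W_\theta\,d\pi
\le\sum_{l,j}\E[Z_{lj}\psi(\lambda_{lj})]+o(1).
\]

\textit{4) Even coverage of the cells}: Apply Lemma~\ref{le:var} to $Z_{lj}$, with $k=1$ and $m=H\mu$. Receiver $i$ has stopping time $\infty$. The others have $\sigma_\theta$, or $0$ in the one-way case. By Cauchy--Schwarz,
\[
\sum_j\E|Z_{lj}-\pi(F_{lj})|
\le H^2\sqrt{2L\eta}+O\big(\sqrt{LHns\mu}\big).
\]
Since $|\psi(\lambda_{lj})|\le H^2$, replacing every $Z_{lj}$ by $\pi(F_{lj})$ costs $o(1)$ in total. With \eqref{eq:single}, this proves
\begin{equation}\label{eq:key}
\int_{\Theta_*}\E_\theta\ln W_\theta\,d\pi\le\int_{\Theta_*}S_{\mathbf r}\,d\pi+o(1).
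\end{equation}

\textit{5) Conclusion}: Because $\psi\ge-1$,
\begin{equation}\label{eq:markov}
{\Pr}_\theta(W_\theta\ge T)\le\frac{\E_\theta\ln W_\theta+1}{\ln T}.
\end{equation}
If $\theta$ is never stopped, its full likelihood ratio is below $T$. By \eqref{eq:region} and $c\le d-\kappa$,
\begin{equation}\label{eq:never}
\int{\Pr}_\theta(\text{no stop},\ \theta\in\widehat\Theta)\,d\pi\le TKn^{-d+o(1)}=o(1).
\end{equation}
Combine \eqref{eq:forced} and \eqref{eq:key}--\eqref{eq:never} on $\Theta_*$, and bound the success probability by 1 elsewhere. This gives \eqref{eq:conv} conditionally on the other targets, with uniform error terms. Its right side is concave in $\mathbf r$, so we may average the allocations over those targets. The averaged allocation has cost at most $B+n^{1-\Omega(1)}$.

For detection, let $\mathcal A$ be the alarm event and $Z=\int_{\Theta_*}W_\theta\,d\pi$. Since $m_1\le n^{-4\gamma}$, Lemma~\ref{le:var} with $k=0$ gives $\Var Z=o(1)$. In place of \eqref{eq:never}, use
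\[
\int_{\Theta_*}{\Pr}_\theta(\text{no stop},\mathcal A)\,d\pi
\le\E[Z\mathbf 1_{\mathcal A}]\le\E\mathbf 1_{\mathcal A}+o(1).
\]
The last expectation is the false-alarm probability.
\end{IEEEproof}

\subsection{The Load for Many Links}

When $L\gg\ln n$, each cell needs only a small rate. At small rates, the best description of a cell is asymptotically a threshold decision.

\begin{lemma}\label{le:D}
As $r\to0$,
\[
D(r)=(1+o(1))\,a\,r^{1-a}\big(\ln(1/r)\big)^a.
\]
Channels of the form $U=\mathbf 1\{X>t\}$ attain this value.
\end{lemma}
\begin{IEEEproof}
Write $r=te^{-t}$ with $t\to\infty$, and $q=e^{-(1-a)t}$. We must show that $D(r)=(a+o(1))tq$. The threshold $t'=t+t^{-1/2}$ has entropy at most $(1+t')e^{-t'}\le r$. Its divergence is at least $(at'-1)e^{-(1-a)t'}$. This proves the lower bound.

For the upper bound, take any admissible channel and compute under $P_0$. Put
\[
b=\Lambda(t),\quad\Lambda_b=\Lambda\wedge b,\quad y_0=at+\sqrt t,\quad\beta=y_0b/t,
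\]
and let $y=y_0\wedge\ln\lambda\ge\ln(1-a)$. We have $\E(\Lambda-b)_+=aq$. By Jensen's inequality, capping $\ln\lambda$ loses at most $\E[\Lambda(\ln\Lambda-y_0)_+]=O(q)$. Thus
\[
\E\psi(\lambda)\le\E[y\Lambda_b]+ay_0q+O(q).
\]
The Donsker--Varadhan inequality, applied for each value of $U$, gives
\[
\E[y\Lambda_b]\le\beta r+\E R(y),\qquad R(z)=\beta\ln\E e^{z\Lambda_b/\beta}.
\]
Since $\beta r=(1-a)y_0q$, it remains to prove $\E R(y)\le O(q)$.

Taylor's formula gives $R(z)\le z(1-aq)+z^2\Phi(z_+)/2$, where $\Phi(z)=\E[\Lambda_b^2e^{z\Lambda_b/\beta}]/\beta$ is log-convex. As $\Lambda$ has a finite moment of some order above one, $\Phi(0)=e^{-\Omega(t)}$. Convexity of the exponential gives $t\Lambda_b/b\le1+(X\wedge t)$ for large $t$. Hence $\Phi(y_0)=O(b)=O(e^{y_0-\sqrt t})$. By log-convexity, $\Phi(z)=O(e^{z-\sqrt t})$ on $[0,y_0]$.

On $[\ln(1-a),y_0]$, we have $z^2e^{z_+}\le O(t^2)(e^z-1-z)$. For large $t$, it follows that $R(z)\le e^z-1-aqz$ there. Finally, $\E e^y\le1$ and $y$ is bounded below, so $\E R(y)\le O(q)$.
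\end{IEEEproof}

The lemma implies $D(r)=O(r^{(1-a)/2})$ for all $r$. By H\"older's inequality, any allocation with average score at least one has cost at least $n^{1-o(1)}$. The additive terms in Theorems~\ref{th:ach} and~\ref{th:conv} are therefore negligible for reliable protocols.

The geometry enters the final answer through a covering problem. Let $\Gamma(\epsilon)$ be the minimum of $\sum_{l,j}x_{lj}^{1+\rho}$ over nonnegative weights satisfying
\[
\pi\Big\{\theta:\sum_lx_{l,f_l(\theta)}\ge1\Big\}\ge1-\epsilon.
\]

\begin{theorem}[Least load]\label{th:law}
Assume \textbf{C1}--\textbf{C4}. Suppose also that $L/\ln n\to\infty$ and that every cell has prior probability $O(1/n)$. With $c$ as in \eqref{eq:c}, put
\[
B^*(\epsilon)=(1+\rho)\Big(\frac{c\ln n}{\rho}\Big)^{1+\rho}
\frac{\Gamma(\epsilon)}{\big(\ln(L/\ln n)\big)^{\rho}}.
\]
Every reliable sequence of protocols has $B\ge(1-o(1))B^*(\epsilon_n)$ for some $\epsilon_n\to0$. Conversely, for every $\epsilon_n\to0$, there are reliable protocols with $B\le(1+o(1))B^*(\epsilon_n)$, whose first round uses threshold channels. Moreover, $\Gamma(\epsilon)$ is of order $nL^{-\rho}$, uniformly for $\epsilon\le1/2$.
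\end{theorem}
\begin{IEEEproof}
The weights $x_{lj}=1/L$ give $\Gamma=O(nL^{-\rho})$. For optimal weights, averaging over $\theta$ and using H\"older's inequality give
\[
\tfrac12\le O(1/n)\sum_{l,j}x_{lj}\le O(1/n)\,\Gamma^{1-a}(nL)^a.
\]
This is the matching lower bound on $\Gamma$.

Put $\ell=(1+\rho)\ln(L/\ln n)$. We claim that, uniformly in $r$,
\[
D(r)\le(1+o(1))\,a\ell^ar^{1-a}+o(\ln n/L).
\]
Fix $\xi>0$ and let $r_0=e^{-(1+\xi)\ell}$. For $r\le r_0$, we have $D(r)\le D(r_0)=o(\ln n/L)$. Between $r_0$ and a small constant, Lemma~\ref{le:D} applies with $\ln(1/r)\le(1+\xi)\ell$. Above that constant, $D$ is bounded while $\ell\to\infty$. Letting $\xi\to0$ proves the claim.

For a reliable protocol, take $\mathbf r$ from Theorem~\ref{th:conv}, with $\delta<1/2$. The weights
\[
x_{lj}=(1+o(1))\frac{a\ell^ar_{lj}^{1-a}}{(c-2\delta)\ln n}
\]
are feasible for some $\epsilon_n\to0$. Since $(1-a)(1+\rho)=1$, summing their powers gives the lower bound with $c-2\delta$ in place of $c$.

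For the upper bound, take optimal weights and set those above $\ell/L$ to zero. This lowers the prior mean of $\sum_lx_{l,f_l(\theta)}$ by at most $O(1/n)(L/\ell)^\rho\Gamma=o(1)$. So the sum is still at least $1-o(1)$ outside a set of probability $o(1)$. Choose
\[
r_{lj}=\big((c+2\delta)x_{lj}\ln n/a\big)^{1+\rho}\ell^{-\rho}.
\]
Then $\ln(1/r_{lj})\ge(1-o(1))\ell$. By Lemma~\ref{le:D}, a threshold channel supplies divergence at least $(1-o(1))(c+2\delta)x_{lj}\ln n$. Use these channels in the scheme of Theorem~\ref{th:ach}. Finally, let $\delta\to0$ sufficiently slowly in both bounds.
\end{IEEEproof}

\textbf{Remarks:} Under the hypotheses of Theorem~\ref{th:law}, feedback reduces the least load by exactly the asymptotic factor
\[
\Big(\frac{d-\kappa}{d-1}\Big)^{1+\rho},
\]
whatever the geometry. For \eqref{eq:cells} with a prior of bounded density, the coarea formula gives the hypothesis on cell probabilities whenever the bistatic angles stay bounded away from $180^\circ$. For weights of order $1/L$, the thresholds are about $(1+\rho)\ln(L/\ln n)$. This is far below the level $\ln n$ that a link would need to declare a detection on its own.

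\section{Examples}

\subsection{Antenna Geometry}

Consider stationary targets distributed uniformly in a planar disc, in the far-field model. Link $l$ cuts the disc into $n_l$ parallel strips of equal width. Up to rounding, $n_l$ is the delay spread $L^{(\max)}_{mn}$ of \cite{sun}. Suppose that every $n_l$ is of order $n$ and that the strip directions differ pairwise by at least $n^{-o(1)}$. Then \textbf{C3} and \textbf{C4} hold, and for every $\epsilon_n\to0$,
\[
\Gamma(\epsilon_n)=(1+o(1))\Big(\sum_ln_l^{-1/\rho}\Big)^{-\rho}.
\]
Weights proportional to $n_l^{-1/\rho}$ attain this value. For the lower bound, use the classical density of Archimedes, obtained by projecting the uniform measure on a sphere onto the disc. It gives each strip of link $l$ probability at most $(1+o(1))/n_l$, and it gives the uncovered set probability $o(1)$. Therefore
\[
1-o(1)\le\sum_{l,j}\frac{x_{lj}}{n_l}\le\Gamma^{1-a}\Big(\sum_ln_l^{-1/\rho}\Big)^a.
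\]
The least load in Theorem~\ref{th:law} is thus an explicit function of the delay spreads.

\subsection{Comparison with Matrix Completion}

Suppose, as in \cite{sun}, that each link has its own data matrix with white Gaussian noise. A unimodular echo occupies $J$ entries with equal magnitude and has total signal-to-noise ratio $\rho$.

\begin{proposition}
Let $K=1$ and $J\ge L$. If each entry is forwarded exactly, independently with probability $p$, then reliable localization by any fusion rule requires
\[
p\ge(1-o(1))\frac1\rho\sqrt{\frac{2d\ln n}{L}}.
\]
\end{proposition}
\begin{IEEEproof}
A link that forwards a fraction $z$ of the echo entries supplies divergence $\rho z-\ln(1+\rho z)\le\rho^2z^2/2$. Since $\E z^2\le p^2+1/J$, the total divergence is at most $\rho^2(Lp^2+1)/2$. Apply \eqref{eq:markov} and \eqref{eq:never} to the full likelihood ratio, with $T=n^{d-\delta}$. They show that the total must be at least $(d-o(1))\ln n$.
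\end{IEEEproof}

Under the hypotheses of Theorem~\ref{th:law}, each matrix has $\Omega(n)$ entries. Random subsampling must then forward $\Omega(n\sqrt{L\ln n})$ samples, with or without matrix completion. Adding receivers raises this cost, whereas the optimal load falls at least as fast as $L^{-\rho}$.

\section{Summary}

We characterized the communication needed to localize weak Swerling I targets in the orthogonal-cell model of WS-MIMO radar. The required evidence is $(d-\kappa)\ln n$ without feedback and $(d-1)\ln n$ with any amount of it. With a fixed number of transmitters, neither joint encoding of a receiver's links nor additional feedback rounds lower these thresholds. For $L\gg\ln n$ and cells of probability $O(1/n)$, local thresholding attains the least load.

The results are asymptotic. They do not cover leakage between cells, signal-to-noise ratios that vary with the link or the position, or a growing number of transmitters. Some restriction on the last is necessary, since a receiver with many more than $\ln n$ links could localize a target by itself.

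\begin{thebibliography}{99}
\bibitem{hbc} A. M. Haimovich, R. S. Blum, and L. J. Cimini, ``MIMO radar with widely separated antennas,'' \emph{IEEE Signal Process. Mag.}, vol. 25, no. 1, 2008.
\bibitem{sun} S. Sun, Y. Hu, K. V. Mishra, and A. P. Petropulu, ``Widely separated MIMO radar using matrix completion,'' arXiv:2308.15636, 2023.
\bibitem{rago} C. Rago, P. Willett, and Y. Bar-Shalom, ``Censoring sensors: A low-communication-rate scheme for distributed detection,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 32, no. 2, 1996.
\bibitem{lai} Y. Lai \emph{et al.}, ``Joint detection and localization with an efficient censoring method for distributed monopulse radars under communication constraints,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 61, no. 5, 2025.
\bibitem{khalili} S. Khalili, O. Simeone, and A. M. Haimovich, ``Cloud radio-multistatic radar: Joint optimization of code vector and backhaul quantization,'' arXiv:1410.4773, 2014.
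\bibitem{wang} Z. Wang, Q. He, and R. S. Blum, ``Target detection using quantized cloud MIMO radar measurements,'' \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 4, 1986.
\bibitem{tay} W. P. Tay, ``The value of feedback in decentralized detection,'' arXiv:1108.6121, 2011.
\bibitem{shamir} O. Shamir, ``Fundamental limits of online and distributed algorithms for statistical learning and estimation,'' in \emph{Proc. NIPS}, 2014.
\bibitem{bgmnw} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. STOC}, 2016.
\bibitem{acst} J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, ``The role of interactivity in structured estimation,'' arXiv:2203.06870, 2022.
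\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
\bibitem{rr} A. Roth and T. Roughgarden, ``Interactive privacy via the median mechanism,'' in \emph{Proc. STOC}, 2010.
\bibitem{kt} J. Katz and L. Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. STOC}, 2000.
\bibitem{warren} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133, 1968.
\bibitem{hjmr} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 68, no. 4, 2004.
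\end{thebibliography}
\end{document}
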